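# Doubly Robust Sequential Decisions under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when doubly robust learning is possible in a bandit whose rewards are missing at random given covariates and whose distribution changes arbitrarily over time. The decision-maker has one class of candidate reward regressions and one class of candidate response probabilities. Only one of the two true functions needs to be stable and belong to its class. The other function and the covariate distribution may differ in every round. I show that sublinear regret is attainable if and only if both classes have finite fat-shattering dimension at every scale $\gamma$. For each $p\ge2$, regret $\widetilde O(T^{1-1/p})$ is attainable if and only if both dimensions are $\widetilde O(\gamma^{-p})$. The upper bound also covers contextual policies and misspecified classes. It rests on a multi-scale exponential weights algorithm that does not need unbiased reward estimates.

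## 1 Introduction

Decision-makers who experiment online often learn the outcome of only some of their decisions. When the chance of observing an outcome is related to the outcome itself, the observed rewards can rank the actions incorrectly. If covariates account for the selection, the ranking can be repaired using either of two nuisance functions: the regression of rewards on covariates, or the conditional probability of response. A doubly robust method should work when either one is modeled correctly.

Consider a platform that evaluates promotions through voluntary reviews. The relation between usage and satisfaction may be stable while redesigns of the review prompt keep changing who responds. Alternatively, response habits may be stable while tastes change. The population of users changes in both cases. The platform would like one policy that performs well without knowing which description is right.

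Palomba (2025) introduced a doubly robust upper confidence bound algorithm for the stationary version of this problem, and proposed contextual and time-dependent feedback as directions for further work. Its guarantee assumes nuisance estimators with suitable error rates. This leaves a basic question open: for which nuisance classes can a policy be doubly robust, and with what regret?

There are two obstacles. First, the bias of the usual score is a product of two errors. If one nuisance is wrong by a constant, the bias is of first order in the estimation error of the other, which is too large for $\sqrt T$ regret in nonparametric classes. Second, when covariates drift, even the correctly modeled nuisance may be impossible to predict online. This already happens for threshold functions on an interval (Littlestone, 1988).

I answer the question for every pair of classes, allowing an arbitrary sequence of distributions. The answer depends on the ordinary fat-shattering dimension, which governs learning from i.i.d. samples. In particular, $\widetilde O(\sqrt T)$ regret is possible exactly when both dimensions are $\widetilde O(\gamma^{-2})$. Up to logarithms, this is the Donsker threshold.

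The result follows from a finite-sample bound and a converse for every class. Against $N$ decision rules over $A$ actions, the proposed algorithm has regret

$$
\widetilde O\Big(\inf_{\epsilon}\big\{\epsilon T+J(\epsilon)\sqrt{AT\ln N}\big\}+T\delta\Big).
$$

Here $J$ is the uniform entropy integral of the classes, and $\delta$ is the product of their *approximation* errors. The algorithm needs neither an auxiliary sample nor knowledge of $\delta$.

The main idea is to estimate total rewards retrospectively on dyadic blocks of time and to give shorter, more recent blocks a larger learning rate. The gap between successive learning rates makes estimation error enter the regret through its square. A bias as large as the standard error then costs no more than the variance does.

### 1.1 Related Work

The closest papers are Palomba (2025) and Mahrooghi et al. (2024). Both study stationary, non-contextual bandits, and the latter assumes discrete covariates. The concentration proof in the former treats both nuisance residuals as conditionally centered, which holds when both limiting models are correct. I do not rely on it. Neu and Bartók (2013) and Kocák et al. (2016) handle unknown observation probabilities in adversarial problems without covariate-dependent selection. Lugosi et al. (2008) use blocks of a single length under imperfect monitoring.

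The doubly robust score is due to Robins et al. (1994). For i.i.d. samples, Hirshberg and Wager (2021), Bonvini et al. (2024), and Gu et al. (2026) improve on the product-rate bound when one nuisance is poorly estimated. Robins and Ritov (1997) and Zeng et al. (2024) give impossibility results. My lower bounds use the Robins–Ritov idea of hiding a correlation between the nuisances. Foster et al. (2024) convert offline estimators into online predictors, which for binary classes requires finite Littlestone dimension. No such condition is needed here.

Several ingredients are borrowed. The estimator combines defensive forecasting (Vovk et al., 2005) with random playout (Rakhlin et al., 2012). Exponential weights with an exploration bonus come from Auer et al. (2002), and separating samples by level follows Auer (2002). Multi-scale exponential weights appear, for a different purpose, in the swap-regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024). To my knowledge, the treatment of biased estimates in Lemma SA-2 and the resulting characterization are new.

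### 1.2 Organization of the Paper

Section 2 presents the model and the algorithm. Section 3 states the results, and Section 4 concludes. The supplement contains all proofs.

### 1.3 Notation

Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The $\ell_1$ and Euclidean norms are $|\cdot|_1$ and $|\cdot|_2$, and $\mathsf{Be}(q)$ is the Bernoulli law. The symbol $\lesssim$ hides a constant that depends only on the overlap bound $\underline q$ defined below. The symbol $\widetilde O$ also hides powers of $\ln T$, or of $\ln(1/\gamma)$ as $\gamma\to0$.

## 2 Problem Setup and Preliminaries

**Setting.** There are $T\ge2$ rounds and $A\ge2$ actions. In round $t$, action $a$ has covariates $X_{a,t}\in\mathcal X$, a response indicator $C_{a,t}\in\{0,1\}$, and a reward $R_{a,t}\in[0,1]$. Define

$$
\mu_{a,t}=\mathbb E[R_{a,t}],\qquad \theta_{a,t}(x)=\mathbb E[R_{a,t}\mid X_{a,t}=x],\qquad q_{a,t}(x)=\mathbb E[C_{a,t}\mid X_{a,t}=x].
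$$

**Assumption 1 (Exogenous drift).** The collections $\{(X_{a,t},C_{a,t},R_{a,t})\}_{a\in[A]}$ are independent across rounds. Their laws are arbitrary and fixed before play.

**Assumption 2 (Ignorability and overlap).** For a known $\underline q\in(0,1)$ and all $a,t$, we have $q_{a,t}\ge\underline q$ and

$$
\mathbb E[C_{a,t}R_{a,t}\mid X_{a,t}]=q_{a,t}(X_{a,t})\,\theta_{a,t}(X_{a,t}).
$$

Both versions of ignorability in Palomba (2025) imply this identity.

**Decision-maker.** There are $N\ge2$ benchmark rules. Rule $j$ recommends an action $a_{j,t}$, which is fixed before play and revealed at the start of round $t$. The decision-maker then chooses $A_t$, possibly at random, and observes $(X_{A_t,t},C_{A_t,t},C_{A_t,t}R_{A_t,t})$. A subscript $(j,t)$ on other quantities abbreviates $(a_{j,t},t)$.

Constant rules give the usual bandit. Contextual policies are covered by conditioning on an exogenous sequence of contexts. The covariates may include the context and the action label.

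**Regret.** The expected regret of a policy $\pi$ is

$$
\mathsf{Regret}_T(\pi)=\max_{j\in[N]}\sum_{t=1}^T\mu_{j,t}-\mathbb E\sum_{t=1}^T\mu_{A_t,t}.
$$

**Nuisance classes.** The decision-maker is given nonempty classes of measurable functions $\mathcal F\subseteq[0,1]^{\mathcal X}$ and $\mathcal Q\subseteq[\underline q,1]^{\mathcal X}$. To ensure measurability, each is assumed to have a countable subclass that is dense in it on every finite set.

Let $e^{H(u)}$ be the smallest number such that each class has a $u$-net of at most that size in $L_2(P)$ for every finitely supported $P$. Put

$$
J(\epsilon)=1+\int_\epsilon^1\sqrt{H(u)}\,du .
$$

The fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal H)$ is the largest $d$ for which there are points $x_i$ and levels $r_i$, $i\in[d]$, with the following property: each $\sigma\in\{\pm1\}^d$ has an $h_\sigma\in\mathcal H$ satisfying $\sigma_i(h_\sigma(x_i)-r_i)\ge\gamma$ for all $i$. Write

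$$
d(\gamma)=\max\{\mathrm{fat}_\gamma(\mathcal F),\mathrm{fat}_\gamma(\mathcal Q)\}.
$$

Let $\|\cdot\|_{j,t}$ be the $L_2$ norm under the law of $X_{j,t}$. Misspecification is measured by

$$
\mathsf{Err}_j(\mathcal F)=\inf_{f\in\mathcal F}\max_t\|\theta_{j,t}-f\|_{j,t},\qquad
\mathsf{Err}_j(\mathcal Q)=\inf_{g\in\mathcal Q}\max_t\|q_{j,t}-g\|_{j,t},
$$

and $\delta=\max_j\mathsf{Err}_j(\mathcal F)\,\mathsf{Err}_j(\mathcal Q)$.

**Goal.** The doubly robust model $\mathcal C(\mathcal F,\mathcal Q)$ contains the environments that satisfy Assumptions 1 and 2 and in which, for each action $a$, at least one of the following holds:

- there is $f_a\in\mathcal F$ with $\theta_{a,t}=f_a$ for all $t$;
- there is $g_a\in\mathcal Q$ with $q_{a,t}=g_a$ for all $t$.

The decision-maker is not told which holds. With the $A$ constant rules, $\delta=0$ throughout this model. The goal is to determine the corresponding minimax regret

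$$
\mathsf{Regret}_T^\star=\inf_\pi\sup_{\mathcal C(\mathcal F,\mathcal Q)}\mathsf{Regret}_T(\pi).
$$

### 2.1 Algorithms

#### 2.1.1 Block Estimator

The estimator receives points $x_1,\dots,x_n$, positive weights $\omega_1,\dots,\omega_n$, and feedback $(C_i,C_iR_i)$. It has the usual doubly robust form

$$
\widehat S=\sum_{i=1}^n\omega_i\Big(\hat\theta_i+\frac{C_i(R_i-\hat\theta_i)}{\hat q_i}\Big),\tag{1}
$$

with $\widehat S=0$ if $n=0$. The forecast $(\hat q_i,\hat\theta_i)\in[\underline q,1]\times[0,1]$ may use all points and weights, but only the feedback before $i$. It is chosen to keep the residuals nearly orthogonal to both classes.

Let $B=1/\underline q$ and $\mathcal G=\mathcal F\cup\{1/g:g\in\mathcal Q\}\cup\{1\}$. For $z\in\mathbb R^n$ and a vector $\xi$ of independent uniform signs, define

$$
\|z\|_{\mathcal G}=\sup_{h\in\mathcal G}\Big|\sum_i\omega_iz_ih(x_i)\Big|,\qquad \mathfrak R=\mathbb E\|B^2\xi\|_{\mathcal G},
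$$

$$
\Gamma_i(z_1,\dots,z_i)=\mathbb E_\xi\exp\left\{\frac{\big(\|(z_1,\dots,z_i,B^2\xi_{i+1},\dots,B^2\xi_n)\|_{\mathcal G}-\mathfrak R\big)_+^2}{4B^6|\omega|_2^2}\right\}.
$$

The residuals are $\alpha_i=C_i(R_i-\hat\theta_i)$ and $\rho_i=1-C_i/\hat q_i$. Set

$$
y_i=\big(\alpha_i,\ \alpha_i\hat\theta_i,\ \alpha_i/\hat q_i,\ \rho_i,\ \rho_i\hat\theta_i,\ \rho_i/\hat q_i\big),\qquad
\Phi_i=\sum_{l=1}^6\Gamma_i(y_{1,l},\dots,y_{i,l}).
$$

> **Procedure 1 (Block estimator).** For $i=1,\dots,n$, choose $(\hat q_i,\hat\theta_i)$ so that the expectation of $\Phi_i$ over independent $C_i\sim\mathsf{Be}(q)$ and $R_i\sim\mathsf{Be}(\theta)$ is at most $\Phi_{i-1}$ for every $(q,\theta)\in[\underline q,1]\times[0,1]$. Then read the $i$th feedback. Return (1).

Lemma SA-1 shows that such a forecast always exists.

#### 2.1.2 Multi-Scale Doubly Robust Algorithm

Fix $\epsilon\in(0,1]$ with $J=J(\epsilon)<\infty$. With $c_1$ the constant in Lemma 1 below, set

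$$
K=\lceil\log_2T\rceil,\qquad D=4c_1KJ^2,\qquad \Delta=\sqrt{DAT/\ln N},
$$

$$
\tau_k=(k+1)\Delta,\qquad \beta_k=12(K-k)D/\Delta\qquad(0\le k\le K).
$$

If $A\beta_0>1/2$, the regret bound below is trivial and the policy may play arbitrarily.

> **Algorithm 1 ($\pi^{\mathsf{MS}}$).** Start with the uniform distribution $w_1$ on $[N]$. In round $t$:
>
> 1. Draw $A_t$ from $P_t(a)=\beta_0+(1-A\beta_0)\sum_{j:a_{j,t}=a}w_t(j)$.
> 2. Independently draw a label $L_t$ uniformly from $\{0,\dots,2K-1\}$.
> 3. If $t<T$, let $2^k$ be the largest power of two dividing $t$, and let $I=\{t-2^k+1,\dots,t\}$. For each rule $j$ and each $s\in I$, put
> $$\omega_s=\frac{2K\,\mathbf 1\{L_s=k,\ A_s=a_{j,s}\}}{P_s(a_{j,s})},\qquad V_I(j)=\sum_{s\in I}\frac1{P_s(a_{j,s})}.$$
> Obtain $\widehat S_I(j)$ by applying Procedure 1 to the rounds with $\omega_s>0$. Then set
> $$w_{t+1}(j)\ \propto\ w_{\min I}(j)\exp\left\{\frac{\widehat S_I(j)+(\beta_{k+1}+8D/\Delta)V_I(j)}{\tau_{k+1}}\right\}.$$

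When a block ends, the algorithm discards the updates made inside it and replaces them with one update at a smaller learning rate. The labels ensure that the observations used for this update did not influence play inside the block.

## 3 Bandits with Missing Data under Drift

### 3.1 Upper Bound

The first step is a concentration bound for the block estimator.

**Lemma 1.** *There is $c_1\ge1$, depending only on $\underline q$, with the following property. Let Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1]$, a rule $j$, and a set of rounds $I$. Let $\omega_t\in[0,W]$, $t\in I$, be independent of each other and of the environment, with $\mathbb E\omega_t\le2$ and $\sum_t\mathbb E\omega_t^2\le v_0$. Apply Procedure 1 to the observations of rule $j$ that have positive weight, and put*

$$
Y=\Big(\Big|\widehat S-\sum_{t\in I}\mathbb E[\omega_t]\mu_{j,t}\Big|-c_1|I|(\epsilon+\delta)\Big)_+ .
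$$

*Then $\mathbb E\cosh(\eta Y)\le\exp(c_1\eta^2J^2v_0)$ for $|\eta|\le1/(c_1JW)$, where $J=J(\epsilon)$.*

The estimator may be biased at the order of its standard error. With blocks of a single length $n$, the usual analysis pays $\sqrt{nT}$ for delayed updates and $T/\sqrt n$ for estimation error, which gives only $T^{3/4}$. Using all dyadic lengths removes this loss.

**Theorem 1.** *For every environment satisfying Assumptions 1 and 2,*

$$
\mathsf{Regret}_T(\pi^{\mathsf{MS}})\lesssim J(\epsilon)\sqrt{AT\ln N}\,(\ln T)^{3/2}+(\epsilon+\delta)\,T\ln T .
$$

Suppose that $J(0)<\infty$ and that, for each rule, one nuisance is stable and correctly specified. Taking $\epsilon=1/T$ gives regret $\widetilde O(\sqrt{AT\ln N})$, the rate of Auer et al. (2002) for fully observed rewards. Taking as rules all action sequences with at most $S$ switches gives $\widetilde O(\sqrt{(S+1)AT})$. These rates survive misspecification of both classes as long as $\delta\lesssim T^{-1/2}$.

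**Remark 1.** The proof uses the missing-data structure only through Lemma 1. It therefore applies to any feedback model with independent rounds that has a block estimator satisfying that lemma.

### 3.2 Lower Bound and Characterization

The converse holds for every pair of classes, with no convexity or smoothness assumption.

**Theorem 2.** *There is an absolute constant $c_2$ such that $d(\gamma)\ge c_2T\ln^2T$ implies*

$$
\mathsf{Regret}^\star_T\ge\tfrac12(1-\underline q)\gamma T-1.
$$

Combining the two bounds gives the main result.

**Theorem 3.** *Fix $A$, $\underline q$, $\mathcal F$, and $\mathcal Q$.*

1. *$\mathsf{Regret}^\star_T=o(T)$ if and only if $d(\gamma)<\infty$ for every $\gamma>0$.*
2. *For each $p\ge2$, $\mathsf{Regret}^\star_T=\widetilde O(T^{1-1/p})$ if and only if $d(\gamma)=\widetilde O(\gamma^{-p})$.*
3. *For $T\ge A$, $\mathsf{Regret}^\star_T\gtrsim\sqrt{AT}$.*

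Thus $\widetilde O(\sqrt T)$ regret is possible for trees and ReLU networks of fixed size, monotone functions of one variable, and balls in a reproducing kernel Hilbert space with bounded kernel. For Hölder balls of smoothness $s$ on $[0,1]^k$, the minimax regret is $T^{\max\{1/2,\,1-s/k\}}$ up to logarithms.

The proof of Theorem 2 uses only the larger class and remains valid if the decision-maker is told which nuisance is stable. Double robustness therefore has the same regret exponent as the harder of the two single models.

### 3.3 Limits to Improvement

In i.i.d. estimation, the complexity of a correctly specified class can be confined to a second-order term (Gu et al., 2026). Under drift it can multiply the leading term.

Let $\mathcal F_d$ consist of the functions $(i,y)\mapsto\mathbf 1\{y\ge z_i\}$ on $[2d]\times[0,1]$. This class has VC dimension $2d$, so $J(0)\lesssim\sqrt d$ when $\mathcal Q$ is a singleton.

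**Theorem 4.** *Let $A=2$ and let $dS$ divide $T$. There are $N=2^S$ rules such that every policy has regret at least $(1-\underline q)\sqrt{dST}/7$ in some environment that satisfies Assumptions 1 and 2 and has $\theta_{a,t}=f$ for a single $f\in\mathcal F_d$.*

The product $J\sqrt{T\ln N}$ in Theorem 1 is therefore unavoidable in general. The last result shows that exogeneity is also needed.

**Theorem 5.** *Drop Assumption 1 and impose Assumption 2 conditionally on the past. Let $A=2$, and let $\mathcal F$ consist of the thresholds on $[0,1]$ and the constant $1/2$. For every policy there is an environment, unaffected by the actions, in which $\mathbb E[R_{a,t}\mid X_{a,t},\text{past}]=f_a(X_{a,t})$ with $f_a\in\mathcal F$ and*

$$
\max_a\mathbb E\sum_tR_{a,t}-\mathbb E\sum_tR_{A_t,t}\ge(1-\underline q)T/8.
$$

In this example, future covariates depend on past outcomes.

## 4 Conclusion

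One stable nuisance function is enough to learn from missing feedback under arbitrary exogenous drift, and the decision-maker need not know which one it is. The ordinary fat-shattering dimensions of the two classes determine whether learning is possible and at what polynomial rate.

The results concern statistical limits, and Procedure 1 need not be computationally efficient. I have not optimized the logarithmic factors or the dependence on $\underline q$, nor shown that the dependence on $A$ is sharp when $p>2$.

## References

Alon, N., S. Ben-David, N. Cesa-Bianchi, and D. Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

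Bonvini, M., E. Kennedy, O. Dukes, and S. Balakrishnan (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Cesa-Bianchi, N., and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Dagan, Y., C. Daskalakis, M. Fishelson, and N. Golowich (2024). From external to swap regret 2.0. *STOC*.

Foster, D., Y. Han, J. Qian, and A. Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D., and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Kocák, T., G. Neu, and M. Valko (2016). Online learning with Erdős–Rényi side-observation graphs. *UAI*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning* 2.

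Lugosi, G., S. Mannor, and G. Stoltz (2008). Strategies for prediction under imperfect monitoring. *Mathematics of Operations Research* 33.

Mahrooghi, I., M. Moradi, S. Akbari, and N. Kiyavash (2024). Multi-armed bandits with missing outcome. arXiv:2411.05661.

Mendelson, S., and R. Vershynin (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae* 152.

Neu, G., and G. Bartók (2013). An efficient algorithm for learning with semi-bandit feedback. *ALT*.

Palomba, F. (2025). Sequential decision problems with missing feedback. arXiv preprint.

Peng, B., and A. Rubinstein (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.

Rakhlin, A., O. Shamir, and K. Sridharan (2012). Relax and randomize: From value to algorithms. *NeurIPS*.

Robins, J., and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

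Robins, J., A. Rotnitzky, and L. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.

Vovk, V., A. Takemura, and G. Shafer (2005). Defensive forecasting. *AISTATS*.

Weinberger, M., and E. Ordentlich (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory* 48.

Zeng, Z., S. Balakrishnan, Y. Han, and E. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

---

# Supplement

## SA1 Auxiliary Lemmas

The first lemma analyzes Procedure 1 for fixed points and weights.

**Lemma SA-1.** *Procedure 1 is well defined. Suppose the pairs $(C_i,R_i)$ are independent, with $\mathbb EC_i=q_i\ge\underline q$ and $\mathbb E[C_iR_i]=q_i\theta_i$. For $f\in\mathcal F$, $g\in\mathcal Q$, and $\lambda>0$, put*

$$
s_i=\min\big\{1,\ \lambda(q_i-g(x_i))^2+\lambda^{-1}(\theta_i-f(x_i))^2\big\}.
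$$

*Then there is $Z\ge0$ with $\mathbb Ee^{Z^2}\le2$ such that*

$$
\Big|\widehat S-\sum_i\omega_i\theta_i\Big|\lesssim\sum_i\omega_i(\epsilon+s_i)+|\omega|_2\big(J(\epsilon)+Z\big).
$$

For a distribution $w$ on $[N]$ and $G\in\mathbb R^N$, define

$$
\Psi_\tau(w,G)=\tau\ln\sum_jw_je^{G_j/\tau}.
$$

Operations on vectors are coordinatewise. I use four elementary properties.

- **(P1)** $\Psi_\tau(w,G)$ is nondecreasing and 1-Lipschitz in $G$ for the sup norm, is nonincreasing in $\tau$, and is at least $\sum_jw_jG_j$.
- **(P2)** $\Psi_\tau(w,G+Y)=\Psi_\tau(w,G)+\Psi_\tau(w',Y)$, where $w'\propto we^{G/\tau}$.
- **(P3)** $\Psi_{\tau+\Delta}(w,G+Y)\le\Psi_\Delta(w,G)+\Psi_\tau(w,Y)$, by Hölder's inequality.
- **(P4)** If $\mathbb Ee^{Y/\tau}\le e^{G/\tau}$, then $\mathbb E\Psi_\tau(w,Y)\le\Psi_\tau(w,G)$, by Jensen's inequality.

The next lemma joins two consecutive blocks using a possibly biased estimate of the first.

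**Lemma SA-2.** *Fix $w$, $G\in\mathbb R^N$, $v\in\mathbb R_+^N$, $m\ge0$, and $\tau,\Delta>0$. Put $\tau'=\tau+\Delta$. Suppose the random vectors $\widehat G$ and $\zeta$ satisfy*

$$
\mathbb E\cosh\big(\eta(|\widehat G-G|-m)_+\big)\le e^{\eta^2v},\qquad \mathbb Ee^{\eta\zeta}\le e^{\eta^2v}\qquad\text{for }|\eta|\le2/\Delta.
$$

*Let $w'\propto w\exp\{(\widehat G+8v/\Delta)/\tau'\}$. For every bounded random vector $Y$, with arbitrary dependence on $(\widehat G,\zeta)$,*

$$
\mathbb E\Psi_{\tau'}(w,G+\zeta+Y)\le\Psi_\tau(w,G+12v/\Delta)+\mathbb E\Psi_\tau(w',Y)+2m.
$$

Fat-shattering gives only inequalities, so a function's value at one point could reveal its signs at the others. The third lemma removes this difficulty. It adapts a counting argument of Alon et al. (1997).

**Lemma SA-3.** *There is an absolute constant $c_2$ with the following property. Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ have $\mathrm{fat}_\gamma(\mathcal H)\ge c_2T\ln^2T$. Then there are points $x_t$ and values $l_t,r_t$ attained by members of $\mathcal H$, with $r_t-l_t\ge2\gamma$, such that every vector in $\prod_{t\le T}\{l_t,r_t\}$ is within $T^{-4}$ in sup norm of $(h(x_t))_{t\le T}$ for some $h\in\mathcal H$.*

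The last lemma hides a difference in mean rewards.

**Lemma SA-4.** *Designate one coordinate of $(\theta,q)\in[0,1]\times[\underline q,1]$, and let $l<r$ be admissible values for it. There are laws $\Lambda_+$ and $\Lambda_-$ for $(\theta,q)$ under which the designated coordinate lies in $\{l,r\}$, the values of $\mathbb Eq$ and $\mathbb E[q\theta]$ agree, and*

$$
\mathbb E_+\theta-\mathbb E_-\theta\ge(1-\underline q)(r-l)/2.
$$

Consequently, if $C\sim\mathsf{Be}(q)$ and $R\sim\mathsf{Be}(\theta)$ are independent given $(\theta,q)$, then $(C,CR)$ has the same law under $\Lambda_+$ and $\Lambda_-$. All lower bounds below generate $C$ and $R$ in this way.

## SA2 Proofs

### SA2.1 Proof of Lemma SA-1

*Step 1: the forecasts exist.* Binary feedback has three outcomes: missing, zero, and one. Its possible laws form the compact convex set

$$
\mathcal S=\{(1-q,\ q(1-\theta),\ q\theta):q\in[\underline q,1],\ \theta\in[0,1]\}.
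$$

Each $\hat\varphi\in\mathcal S$ determines a forecast continuously. Let $F(\hat\varphi)\in\mathbb R^3$ list the values of $\Phi_i$ after the three outcomes when this forecast is used.

By Brouwer's theorem, the map $\hat\varphi\mapsto\mathrm{proj}_{\mathcal S}(\hat\varphi+F(\hat\varphi))$ has a fixed point. At that point,

$$
\varphi^\top F(\hat\varphi)\le\hat\varphi^\top F(\hat\varphi)\qquad\text{for all }\varphi\in\mathcal S.
$$

Under $\hat\varphi$, each coordinate of $y_i$ has mean zero and lies in $[-B^2,B^2]$. Since $\Gamma_i$ is convex, replacing that coordinate by $B^2\xi_i$ can only increase its expectation. Hence $\hat\varphi^\top F(\hat\varphi)\le\Phi_{i-1}$, as required. The defining inequalities are continuous in the forecast and measurable in the data, so the forecast can be selected measurably.

*Step 2: the residual sums are small.* The potential $\Phi_i$ is convex in $R_i$. Replacing $R_i$ by a $\mathsf{Be}(R_i)$ draw therefore cannot decrease its expectation. Thus $\Phi_i$ is a supermartingale under the true law.

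Changing one sign changes $\|B^2\xi\|_{\mathcal G}$ by at most $2B^3\omega_i$. McDiarmid's inequality gives

$$
\mathbb P(\|B^2\xi\|_{\mathcal G}>\mathfrak R+s)\le\exp\{-s^2/(2B^6|\omega|_2^2)\}.
$$

Integrating this tail gives $\Gamma_0\le2$, and so $\mathbb E\Phi_n\le12$.

Call a random variable *small* if its absolute value is $\lesssim\mathfrak R+|\omega|_2Z$ for some $Z\ge0$ with $\mathbb Ee^{Z^2}\le2$. A sum of a fixed number of small variables is small, by the triangle inequality for the sub-Gaussian norm. The bound on $\mathbb E\Phi_n$ shows that each of the six seminorms $\|(y_{i,l})_{i\le n}\|_{\mathcal G}$ is small. By Azuma's inequality, so is any $\omega$-weighted sum of martingale differences bounded by a constant.

*Step 3: the bias.* Define $\langle z,z'\rangle=\sum_i\omega_iq_iz_iz_i'$ and

$$
u_i=\theta_i-\hat\theta_i,\qquad v_i=\frac1{q_i}-\frac1{\hat q_i},\qquad \bar u_i=\theta_i-f(x_i),\qquad \bar v_i=\frac1{q_i}-\frac1{g(x_i)}.
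$$

Given the earlier feedback, $\alpha_i$ has mean $q_iu_i$ and $\rho_i$ has mean $q_iv_i$. The $i$th score in (1) has mean $\theta_i-q_iu_iv_i$. Hence $\widehat S-\sum_i\omega_i\theta_i+\langle u,v\rangle$ is small, and it remains to bound $\langle u,v\rangle$.

Multiply either residual by either $f(x_i)-\hat\theta_i$ or $1/g(x_i)-1/\hat q_i$, and sum with weights $\omega_i$. Each of the four resulting sums is bounded by the sum of two seminorms from Step 2. Subtracting the martingale parts shows that

$$
E=\max\big\{|\langle u,u-\bar u\rangle|,\ |\langle u,v-\bar v\rangle|,\ |\langle v,u-\bar u\rangle|,\ |\langle v,v-\bar v\rangle|\big\}
$$

is small. The first and last terms, together with $2xy\le x^2+y^2$, give

$$
\langle u,u\rangle\le\langle\bar u,\bar u\rangle+2E,\qquad\langle v,v\rangle\le\langle\bar v,\bar v\rangle+2E.
$$

If $\lambda\ge1$, use $|\langle u,v\rangle|\le E+|\langle u,\bar v\rangle|$ and $|u_i\bar v_i|\le\min\{\lambda\bar v_i^2,B\}+u_i^2/\lambda$. They yield

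$$
|\langle u,v\rangle|\le3E+\sum_i\omega_i\big(\min\{\lambda\bar v_i^2,B\}+\bar u_i^2/\lambda\big).
$$

If $\lambda<1$, the same argument starting from $|\langle u,v\rangle|\le E+|\langle v,\bar u\rangle|$ yields

$$
|\langle u,v\rangle|\le3E+\sum_i\omega_i\big(\min\{\bar u_i^2/\lambda,B\}+\lambda\bar v_i^2\big).
$$

Since $|\bar v_i|\le B^2|q_i-g(x_i)|$, the term in parentheses is $\lesssim s_i$ in both cases.

*Step 4: the complexity.* Let $P$ give $x_i$ the mass $\frac12(\omega_i/|\omega|_1+\omega_i^2/|\omega|_2^2)$. For every function $h$,

$$
\sum_i\omega_i|h(x_i)|\le2|\omega|_1\|h\|_{L_2(P)},\qquad \sum_i\omega_i^2h(x_i)^2\le2|\omega|_2^2\|h\|_{L_2(P)}^2.
$$

The class $\mathcal G$ has a $B^2u$-net in $L_2(P)$ of size at most $1+2e^{H(u)}$. Apply Dudley's chaining bound down to a resolution of order $\epsilon$, using the second inequality for the increments and the first for the remainder. This gives $\mathfrak R\lesssim\epsilon|\omega|_1+J(\epsilon)|\omega|_2$. ∎

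### SA2.2 Proof of Lemma SA-2

Write $\widehat G=G+e+e^\circ$, where $|e^\circ|\le m$ and $|e|=(|\widehat G-G|-m)_+$. Let $b=\mathbb E[e]$. Sending $\eta\to0$ in the hypothesis gives $b^2\le2v$. For $|\eta|\le2/\Delta$, Jensen's inequality and the arithmetic–geometric mean inequality give

$$
\mathbb E\exp(\eta(e-b))\le\mathbb E\exp(\eta e)\,\mathbb E\exp(-\eta e)\le(\mathbb E\cosh(\eta e))^2\le\exp(2\eta^2v).\tag{2}
$$

Set

$$
z=v/\Delta,\qquad\kappa=\tau/\tau',\qquad U=\kappa(G+e+8z),\qquad M=G+b+10z.
$$

Note that $w'\propto w\exp\{(U+\kappa e^\circ)/\tau\}$. Split $G+\zeta+Y$ into $G+\zeta-U-\kappa e^\circ$ and $U+\kappa e^\circ+Y$. Applying (P3), (P2), and (P1) gives, pathwise,

$$
\Psi_{\tau'}(w,G+\zeta+Y)\le\Psi_\Delta(w,G+\zeta-U)+\Psi_\tau(w,U)+\Psi_\tau(w',Y)+2m.\tag{3}
$$

By (2), $\mathbb E\exp(U/\tau)\le\exp(M/\tau')$. Hence

$$
\mathbb E\Psi_\tau(w,U)\le\kappa\Psi_{\tau'}(w,M).\tag{4}
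$$

Next, $G+\zeta-U=G-\kappa(M-2z)+\zeta-\kappa(e-b)$. By Cauchy–Schwarz and (2),

$$
\mathbb E\exp\{(\zeta-\kappa(e-b))/\Delta\}\le\exp(6z/\Delta).
$$

Also, $G-\kappa(M-2z)+6z\le(1-\kappa)M-b-2z$. Let $w^*\propto w\exp(M/\tau')$. Since $(1-\kappa)/\Delta=1/\tau'$, properties (P4) and (P2) give

$$
\mathbb E\Psi_\Delta(w,G+\zeta-U)\le(1-\kappa)\Psi_{\tau'}(w,M)+\Psi_\Delta(w^*,-b-2z).\tag{5}
$$

For all real $x$, $\exp(x-x^2)\le1+x+x^2$. Apply this with $x=-b/\Delta$, and use $b^2/\Delta\le2z$ and $\ln(1+y)\le y$:

$$
\Psi_\Delta(w^*,-b-2z)\le\sum_jw_j^*(2z_j-b_j)\le\Psi_{\tau'}(w^*,2z-b).
$$

By (P2), the sum of (4) and (5) is therefore at most

$$
\Psi_{\tau'}(w,M+2z-b)=\Psi_{\tau'}(w,G+12z)\le\Psi_\tau(w,G+12z).
$$

The bias $b$ has canceled. Taking expectations in (3) completes the proof. ∎

### SA2.3 Proof of Lemma SA-3

Take a shattered set of size $d=\lceil c_2T\ln^2T\rceil$, with witnesses $h_\sigma$. The *code* of $\sigma$ at coordinate $i$ is $(\sigma_i,\lfloor T^4h_\sigma(x_i)\rfloor)$. There are at most $k=T^4+1$ codes of each sign. Put $M=3dk^2$.

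A *box* is a possibly empty set of coordinates, with one negative and one positive code attached to each. A set $\Sigma\subseteq\{\pm1\}^d$ realizes a box if every combination of its codes occurs in $\Sigma$. Let $n(\Sigma)$ count the realized boxes. I claim that $|\Sigma|\ge M^r$ implies $n(\Sigma)\ge2^r$ for every integer $r\ge0$.

For $r=0$, the empty box suffices. For $r\ge1$, form at least $|\Sigma|/3$ disjoint pairs from $\Sigma$. Each pair differs in sign at some coordinate. By pigeonhole, there are a coordinate $i$ and two codes of opposite sign whose corresponding subsets $\Sigma_-,\Sigma_+$ each have size at least $|\Sigma|/M$.

A box realized by either subset omits $i$ and is realized by $\Sigma$. A box realized by both also yields a new box, obtained by adding $i$ with those two codes. Thus $n(\Sigma)\ge n(\Sigma_-)+n(\Sigma_+)$, and the claim follows by induction.

The full cube therefore realizes at least $2^{\lfloor d/\log_2M\rfloor}$ boxes. At most $(1+dk^2)^{T-1}<M^T$ boxes have fewer than $T$ coordinates. Since $\log_2M=O(\ln T+\ln c_2)$, a large absolute $c_2$ ensures $\lfloor d/\log_2M\rfloor\ge T\log_2M$. Hence some realized box has at least $T$ coordinates.

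Keep $T$ of them. At each, let $l_t$ and $r_t$ be function values that have its negative and positive code, respectively. ∎

### SA2.4 Proof of Lemma SA-4

Suppose first that $\theta$ is designated. Let $\Lambda_+$ give probability $1/(1+\underline q)$ to $(\theta,q)=(r,\underline q)$ and the rest to $(l,1)$. Obtain $\Lambda_-$ by exchanging $l$ and $r$. Under both laws,

$$
\mathbb Eq=\frac{2\underline q}{1+\underline q},\qquad \mathbb E[q\theta]=\frac{\underline q(l+r)}{1+\underline q}.
$$

The means of $\theta$ differ by $(r-l)(1-\underline q)/(1+\underline q)$.

Now suppose that $q$ is designated. Let $\Lambda_+$ be uniform on $\{(1,l),(0,r)\}$ and $\Lambda_-$ uniform on $\{(0,l),(l/r,r)\}$. Under both laws, $\mathbb Eq=(l+r)/2$ and $\mathbb E[q\theta]=l/2$. The means of $\theta$ differ by $(r-l)/(2r)$. ∎

### SA2.5 Proof of Lemma 1

Choose $e_f>\mathsf{Err}_j(\mathcal F)$ and $e_g>\mathsf{Err}_j(\mathcal Q)$ with $2e_fe_g\le2\delta+\epsilon$. Choose $f$ and $g$ whose errors are at most these values in every round, and set $\lambda=e_f/e_g$. The quantities $s_t$ of Lemma SA-1, evaluated at $X_{j,t}$, then satisfy $\mathbb Es_t\le2\delta+\epsilon$.

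Condition on the weights and covariates and apply that lemma. It gives

$$
\Big|\widehat S-\sum_t\mathbb E[\omega_t]\mu_{j,t}\Big|\lesssim|I|(\epsilon+\delta)+|M_1|+|M_2|+|\omega|_2(J+Z),
$$

where $M_1$ and $M_2$ are the centered versions of $\sum_t\omega_t\theta_{j,t}(X_{j,t})$ and $\sum_t\omega_t(\epsilon+s_t)$.

Each $M_l$ has independent summands bounded by $2W$, with total variance at most $4v_0$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb E\cosh(\eta M_l)\le e^{4\eta^2v_0}$ for $|\eta|\le1/(2W)$.

The variable $Z$ is conditionally sub-Gaussian and $J\ge1$. Thus, for an absolute constant $c$,

$$
\mathbb E\cosh\big(\eta|\omega|_2(J+Z)\big)\le\mathbb E\exp(c\eta^2J^2|\omega|_2^2)\le\exp(2c\eta^2J^2v_0)
$$

whenever $c\eta^2J^2W^2\le1$. The second inequality uses independence and $e^x\le1+2x$ on $[0,1]$.

Combine the three bounds using $\cosh(x_1+x_2+x_3)\le\frac13\sum_l\cosh(3x_l)$, and take $c_1$ large enough. ∎

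### SA2.6 Proof of Theorem 1

We have $A\beta_0T=12K\sqrt{DAT\ln N}$, and regret never exceeds $T$. We may therefore assume $A\beta_0\le1/2$.

A *level-$k$ block* is a nonempty set $[T]\cap\{(i-1)2^k+1,\dots,i2^k\}$. For such a block $I$, write $w_I=w_{\min I}$ and define

$$
\chi_t^k=\frac{2K}{2K-k}\mathbf 1\{L_t\ge k\}\in[0,2],\qquad G_I^k(j)=\sum_{t\in I}\chi_t^k\mu_{j,t}+\beta_kV_I(j).
$$

The proof compares the quantities

$$
\Omega_k=\sum_{I\text{ of level }k}\mathbb E\,\Psi_{\tau_k}(w_I,G_I^k),\qquad k=0,\dots,K.
$$

*Step 1: conditional independence.* Generate each action from $P_t$ and a fresh uniform random variable. For a level-$k$ block $I$ with $k<K$, let $\mathcal D_I$ be generated by:

- all random variables from rounds before $I$;
- the values $\min\{L_t,k\}$ for $t\in I$;
- all random variables from the rounds $t\in I$ with $L_t<k$.

Every update strictly inside $I$ uses a sub-block of level $l<k$, and only observations with label $l$. By induction on $t$, each $w_t$ and $P_t$ with $t\in I$ is $\mathcal D_I$-measurable. So are $V_I$ and $G_I^k$.

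Given $\mathcal D_I$, the rounds of $I$ with $L_t\ge k$ remain independent. In each of them the label is uniform on $\{k,\dots,2K-1\}$, the action has law $P_t$, and the environment has its original law. These three are mutually independent.

*Step 2: the hypotheses of Lemma SA-2.* Condition on $\mathcal D_I$ and put

$$
G(j)=\sum_{t\in I}\chi_t^k\mu_{j,t}+\beta_{k+1}V_I(j),\qquad\zeta=G_I^{k+1}-G,\qquad v=DV_I.
$$

Then $G+12v/\Delta=G_I^k$. Since $\mathbb E[\chi_t^{k+1}\mid\mathcal D_I]=\chi_t^k$, Hoeffding's lemma gives

$$
\mathbb E[e^{\eta\zeta}\mid\mathcal D_I]\le e^{\eta^2|I|/2}\le e^{\eta^2v}\qquad\text{for all }\eta.
$$

In particular, (P4) and $\tau_k\ge\Delta$ imply

$$
\mathbb E\Psi_{\tau_k}(w_I,G_I^{k+1})\le\mathbb E\Psi_{\tau_k}(w_I,G_I^k).\tag{6}
$$

Suppose now that $I$ is the first of two level-$k$ blocks $I,I'$ that form a level-$(k+1)$ block. The weights used for $\widehat S_I(j)$ satisfy

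$$
\mathbb E[\omega_t\mid\mathcal D_I]=\chi_t^k,\qquad\sum_{t\in I}\mathbb E[\omega_t^2\mid\mathcal D_I]\le4KV_I(j),\qquad\omega_t\le W:=\frac{2K}{\beta_0}=\frac\Delta{6D}.
$$

Apply Lemma 1 conditionally to the rounds with $L_t\ge k$. The choice of $D$ gives $c_1J^2\cdot4KV_I=v$ and $2/\Delta\le1/(c_1JW)$. Hence $\widehat G=\widehat S_I+\beta_{k+1}V_I$ satisfies the hypothesis of Lemma SA-2 with $m=c_1|I|(\epsilon+\delta)$. With $\tau=\tau_k$, the distribution $w'$ in that lemma is exactly $w_{I'}$.

*Step 3: recursion over levels.* Apply Lemma SA-2 with $Y=G_{I'}^{k+1}$, and then apply (6) to $I'$. This gives

$$
\mathbb E\Psi_{\tau_{k+1}}(w_I,G_{I\cup I'}^{k+1})\le\mathbb E\Psi_{\tau_k}(w_I,G_I^k)+\mathbb E\Psi_{\tau_k}(w_{I'},G_{I'}^k)+2c_1|I|(\epsilon+\delta).
$$

If a level-$(k+1)$ block contains only one level-$k$ block, use (P1) and (6) instead. Summing over blocks and levels gives

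$$
\Omega_K\le\Omega_0+2c_1KT(\epsilon+\delta).\tag{7}
$$

*Step 4: the top and bottom levels.* Since $w_1$ is uniform, $\beta_K=0$, and $\mathbb E\chi_t^K=1$,

$$
\Omega_K\ge\max_j\sum_t\mu_{j,t}-\tau_K\ln N.\tag{8}
$$

At level zero, $G_{\{t\}}^0(j)=\mu_{j,t}+\beta_0/P_t(a_{j,t})$ lies in $[0,2]$. Put $\bar w_t(a)=\sum_{j:a_{j,t}=a}w_t(j)$. Hoeffding's lemma gives

$$
\Psi_\Delta(w_t,G_{\{t\}}^0)\le\sum_a\bar w_t(a)\mu_{a,t}+\beta_0\sum_a\frac{\bar w_t(a)}{P_t(a)}+\frac1{2\Delta}\le\sum_aP_t(a)\mu_{a,t}+4A\beta_0.\tag{9}
$$

The last step uses $P_t\ge(1-A\beta_0)\bar w_t\ge\bar w_t/2$ and $1/(2\Delta)\le\beta_0$.

Combining (7)–(9) yields

$$
\mathsf{Regret}_T(\pi^{\mathsf{MS}})\le(49K+1)\sqrt{DAT\ln N}+2c_1KT(\epsilon+\delta).
$$

Substituting $D=4c_1KJ^2$ proves the theorem. ∎

### SA2.7 Proof of Theorem 2

Apply Lemma SA-3 to whichever class attains $d(\gamma)$, and set $X_{a,t}=x_t$ for all actions. Let $\Lambda_{\pm,t}$ be the laws from Lemma SA-4 for the corresponding nuisance and the values $l_t,r_t$.

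Draw a uniform sign $h$. Given $h$, draw the pairs $(\theta_{a,t},q_{a,t})$ independently before play, using $\Lambda_{h,t}$ for action 1 and $\Lambda_{-h,t}$ for all other actions.

Under this prior, the law of the observed history does not depend on $h$. Thus $A_t$ is independent of $h$ and of the round-$t$ draws. Its expected reward is the midpoint of the means of $\theta$ under $\Lambda_{+,t}$ and $\Lambda_{-,t}$. The benchmark can use action 1 when $h=+$ and action 2 otherwise. The average regret is therefore at least $(1-\underline q)\gamma T/2$.

For each action, now replace the values of the designated nuisance by those of a single class member that approximates them within $T^{-4}$. The resulting environment belongs to $\mathcal C(\mathcal F,\mathcal Q)$. Each mean reward changes by at most $T^{-4}$. A round-by-round coupling shows that the law of the whole history changes by at most $T^{-3}$ in total variation. Regret thus changes by at most $2T^{-3}+T^{-2}\le1$. ∎

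### SA2.8 Proof of Theorem 3

Theorem 1 of Mendelson and Vershynin (2003) states that a class $\mathcal H$ bounded by one has, in every $L_2(P)$, a $u$-net of size at most $(2/u)^{c\,\mathrm{fat}_{c'u}(\mathcal H)}$. Here $0<u<1$ and $c,c'>0$ are absolute constants. Thus

$$
H(u)\le c\,d(c'u)\ln(2/u).\tag{10}
$$

*Part 1.* If $d(\gamma)=\infty$ for some $\gamma$, Theorem 2 gives linear regret. Otherwise, (10) shows that $J(\epsilon)<\infty$ for every $\epsilon>0$. To avoid the factor $\ln T$ in Theorem 1, use a single block length.

Fix $\epsilon$ and divide time into blocks of length $n=\lceil\sqrt T\rceil$, the last possibly shorter. Within a block, play a fixed distribution $P=(1-\epsilon)w+\epsilon/A$. Estimate each action's block total by Procedure 1 with weights $\mathbf 1\{A_t=a\}/P(a)$, and clip the estimate to $[0,n]$. By Lemma 1, the expected absolute error is at most $c_1\epsilon n+O(\sqrt n)$, for fixed $A$ and $\epsilon$.

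Update $w$ by ordinary exponential weights on these estimates. Its regret with respect to them is at most $n\sqrt{\lceil T/n\rceil\ln A/2}$ on every path (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The true regret is consequently at most $(1+2Ac_1)\epsilon T+O(T^{3/4})$. Since $\epsilon$ is arbitrary, $\mathsf{Regret}_T^\star=o(T)$.

*Part 2.* If $d(\gamma)=\widetilde O(\gamma^{-p})$, then (10) gives $J(\epsilon)=\widetilde O(\epsilon^{1-p/2})$. Apply Theorem 1 with $\epsilon=T^{-1/p}$ and $\delta=0$.

Conversely, suppose that $\mathsf{Regret}_T^\star=O(T^{1-1/p}\ln^kT)$. For small $\gamma$, take

$$
T=\lceil\gamma^{-p}\ln^{pk+1}(1/\gamma)\rceil.
$$

Then $\gamma T/(T^{1-1/p}\ln^kT)\to\infty$ as $\gamma\to0$. The conclusion of Theorem 2 therefore fails for all small $\gamma$. Hence $d(\gamma)<c_2T\ln^2T=\widetilde O(\gamma^{-p})$.

*Part 3.* Fix a covariate value and a function $g\in\mathcal Q$. The model then contains every stationary Bernoulli bandit, with independent deletion of rewards at a known rate. Even without deletion, the minimax regret of such bandits is at least a constant times $\sqrt{AT}$ for $T\ge A$ (Auer et al., 2002, Theorem 5.1 and its proof). ∎

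### SA2.9 Proof of Theorem 4

For bits $b_1,\dots,b_m$, define the *binary search sequence*

$$
y_1=\tfrac12,\qquad y_{l+1}=y_l+(1-2b_l)2^{-l-1}.\tag{11}
$$

Each step is longer than all later steps combined. Thus $z=y_{m+1}$ satisfies $\mathbf 1\{y_l\ge z\}=b_l$ for every $l\le m$, although $y_l$ depends only on the earlier bits.

The construction makes missingness act like the delay in Weinberger and Ordentlich (2002). Write $T=dSn$, and divide time into $S$ segments, each consisting of $n$ batches of $d$ rounds. The rules are the $2^S$ action sequences that are constant on each segment.

Give batch $l$ an independent uniform sign $h_l$. Use the laws of Lemma SA-4 with $\theta\in\{0,1\}$. In each round of the batch, independently draw $(\theta,q)$ from $\Lambda_{h_l}$ for action 1 and from $\Lambda_{-h_l}$ for action 2.

Assign one of the $2d$ copies of $[0,1]$ to each pair consisting of an action and a position within a batch. In that copy, place successive covariates according to (11), using the successive values of $\theta$ as bits. All draws are made before play. Every realization satisfies Assumptions 1 and 2 and has a single regression function in $\mathcal F_d$.

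The covariates in batch $l$ depend only on earlier batches, and the law of its feedback does not depend on $h_l$. Each action chosen in that batch is therefore independent of $h_l$ and of the current round's draws. The policy earns $T/2$ on average.

Now take the rule that follows the majority sign in each segment. It earns on average at least

$$
\frac T2+\frac{1-\underline q}4\,dS\,\mathbb E|h_1+\dots+h_n|\ \ge\ \frac T2+\frac{1-\underline q}{4\sqrt3}\sqrt{dST}.
$$

Here $\mathbb E|h_1+\dots+h_n|\ge\sqrt{n/3}$ follows from Hölder's inequality and the second and fourth moments. Since $4\sqrt3<7$, the result follows. ∎

### SA2.10 Proof of Theorem 5

Choose one action uniformly at random to be the good action, and generate the two actions' data independently.

For the good action, draw the pairs $(\theta_t,q_t)$ before play, independently from $\Lambda_+$ with $\theta\in\{0,1\}$. Place its covariates by (11) with $b_t=\theta_t$, so that its regression is a fixed threshold.

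Averaged over these draws, its feedback is i.i.d., and a zero and a one are each observed with probability $\underline q/(1+\underline q)$. Moreover, $b_t=0$ exactly when a zero is observed, because $\theta_t=0$ implies $q_t=1$. Its average reward is $1/(1+\underline q)$.

For the other action, independently draw $R_t\sim\mathsf{Be}(1/2)$ and $C_t\sim\mathsf{Be}(2\underline q/(1+\underline q))$. Set $b_t=0$ if $(C_t,R_t)=(1,0)$ and $b_t=1$ otherwise, and again move the covariate by (11). Its regression is the constant $1/2$, and Assumption 2 holds given the past.

The two actions' entire sequences of covariates and feedback have the same law. The policy therefore chooses the good action with probability $1/2$ in each round, and its choice is independent of that round's draws. Its average regret is at least

$$
\frac T2\Big(\frac1{1+\underline q}-\frac12\Big)\ge\frac{(1-\underline q)T}8.\qquad∎
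$$
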